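\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs,cite,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\ind}{\mathbb I}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\pu}{\pi_{\mathrm u}}
\newcommand{\bpi}{\boldsymbol\pi}
\newcommand{\Wo}{W_{\mathrm{opt}}}
\newcommand{\co}{c_{\mathrm{opt}}}
\newcommand{\ccb}{c_{\mathrm{cb}}}
\newcommand{\Eff}{\mathrm{Eff}}

\begin{document}
\title{The Price of Trading Solar Ex Ante: Tight Welfare Guarantees for Distributed Photovoltaic Investment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the investment model of Davoudi, Qin, and Lin, a real-time market for solar energy supports the socially optimal panel capacity, while a simpler market that rents out panels in advance may not. We determine how much of the optimal long-term welfare can be guaranteed by trading $K$ products in advance. Buyers are risk neutral, share one inelastic load, and have arbitrary bounded premiums for solar energy. Welfare is the gain over having no panels, net of investment cost. The answer is $\phi^{1/K}$, where $\phi$ is the ratio of mean daylight output to peak output. One division of panel output into $K$ tranches achieves this fraction in every equilibrium, for all premium distributions and all investment costs. In the worst case over output distributions, no mechanism with $K$ products does better, even if a fully informed planner chooses the products, their holders, and the capacity. For each fixed output distribution, we also find the exact guarantee of every menu of monotone products. It equals $\phi$ for panel rental, and $\cos(\pi/(2K+1))$ for the best such menu under uniform output. Under the original model's assumptions, and with premiums at most three times the utility price, panel rental installs at most three times the optimal capacity, and this factor is tight. Versions of the welfare guarantee hold with time-varying loads and tariffs and with heterogeneous investors.
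\end{abstract}

\section{Introduction}\label{sec:intro}
The output of a photovoltaic (PV) panel can be sold after the weather is known or before. Selling it afterward directs scarce solar energy to the consumers who value it most, but requires a market that clears in every operation period and leaves panel owners with uncertain revenue. Selling it beforehand takes one round of trade and fixes that revenue. Deliveries then follow the contract, so one consumer may receive more than she can use while another buys from the utility.

The choice also determines how many panels are built, because market revenue drives entry and entry moves market prices. Davoudi, Qin, and Lin~\cite{dql} formalize this loop as a non-atomic game. They prove that a product-differentiated real-time market leads to the optimal capacity. They also prove that an ex-ante market for panel capacity over-invests when solar premiums are small and the output density is nearly flat. They point out that the ex-ante market may still be attractive because it is simpler to run and shields investors from risk.

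To weigh these advantages, a market designer needs to know how much welfare they cost, and whether better contracts would cost less. A comparison of capacities under three given mechanisms answers neither question. We therefore ask: \emph{What fraction of the optimal long-term welfare can be guaranteed by a market that trades only $K$ products ex ante, and which products achieve it?}

\subsection{Organization and Contributions}
Section~\ref{sec:model} recalls the model of~\cite{dql}, in which risk-neutral buyers share one inelastic load and differ in their solar premiums. Section~\ref{sec:markets} defines ex-ante markets with arbitrary products and characterizes their equilibria. Section~\ref{sec:main} states the main results, Section~\ref{sec:ext} extends the guarantee, and Section~\ref{sec:num} solves an example. Proofs are in the appendices.

Let $\phi$ be the daylight capacity factor of a panel, and measure welfare net of investment cost and relative to having no panels. Our contributions are as follows.
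\begin{enumerate}[(a)]
\item We construct $K$ tranches of panel output whose investment equilibria always achieve a fraction $\phi^{1/K}$ of the optimal welfare. The construction uses only the output distribution. In the worst case over output distributions, this fraction cannot be improved by any mechanism with $K$ products (Theorem~\ref{thm:main}).
\item For every output distribution, we compute the exact worst-case efficiency of every menu whose products are nondecreasing in output, and show that tranches are optimal among these menus (Theorem~\ref{thm:exact}). The efficiency of the contract-based market of~\cite{dql} is exactly $\phi$.
\item Under the baseline assumptions of~\cite{dql}, and with premiums at most three times the utility price, the ratio of contract-based to optimal capacity has supremum $3$ and infimum $0$ (Theorem~\ref{thm:cap}).
\item We give guarantees of the same form for heterogeneous operation periods and convex investment costs (Theorem~\ref{thm:ext}).
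\end{enumerate}

\subsection{Related Literature}
Our model is that of~\cite{dql}, whose contract-based market follows Ju, Lin, and Huang~\cite{ju}. Recent studies consider solar investment under net metering~\cite{lado}, renewable expansion financed by voluntary premiums~\cite{fan}, and auctions for state-contingent electricity contracts~\cite{hubner}.

Selling a random supply in layers of decreasing reliability is an established idea. It is the priority service of Chao and Wilson~\cite{cw,wilson}, developed further for interruptible and renewable supply in~\cite{tv,bitar,cow}. A continuum of priority classes reproduces the spot allocation, and for a fixed smooth instance the loss from $K$ classes is of order $1/K^2$~\cite{cw,wilson}. McAfee~\cite{mcafee} shows, under hazard-rate conditions and with supply fixed, that two classes recover half of the gain of efficient over random matching. Hoppe, Moldovanu, and Ozdenoren~\cite{hmo} study such coarse schemes under private information.

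These are the closest precedents for our guarantee. Ours needs no shape condition on either distribution, uses products chosen without knowledge of demand, and applies to welfare net of the cost of endogenous capacity. It is also matched by a bound against all $K$-product mechanisms. One consequence is that the worst-case relative loss is of order $1/K$, so the classical $1/K^2$ rate is not uniform over instances.

Three standard ideas enter the proofs: the constrained efficiency of competitive trade in a fixed set of assets~\cite{diamond}, the greedy construction of a polygon between two convex curves~\cite{abosy}, and the use of nearly triangular matrices to bound rank.

\section{Investment Model}\label{sec:model}
\subsection{Panels, Buyers, and Investors}
One unit of panel capacity produces a random amount $G\ge0$ in the representative operation period. We assume only that its essential supremum $\overline g$ is positive and finite. Its \emph{daylight capacity factor} is
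\begin{equation}
\phi:=\E[G\mid G>0]\,/\,\overline g\in(0,1].
\end{equation}

Buyers $i\in[0,1]$ are risk neutral and have the same inelastic load, normalized to one. The utility supplies residual demand at price $\pu>0$, and unused solar energy has no value. Buyer $i$ has a solar premium $v_i\in[0,\overline v]$, so a unit of solar-served load is worth $w_i:=\pu+v_i$ to her. We order buyers so that $v_i$ is nonincreasing in $i$.

Investors are infinitesimal, and their pool is never exhausted. A unit of capacity costs $k>0$ per period. In the notation of~\cite{dql}, $k=\pi_0/\widetilde T$. We call $(\pu,v,k)$ an \emph{economy}.

The analysis of~\cite{dql} makes two further assumptions, which we impose only where stated. First, the instance is \emph{regular}: $G$ has a continuously differentiable density that is positive on $(0,\overline g)$, and the premiums have a differentiable distribution function with density bounded away from zero on $[0,\overline v]$. Second, panels are profitable at the utility price:
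\begin{equation}\label{eq:parity}
k<\pu\,\E G.
\end{equation}

\subsection{Benchmark: Optimal Welfare}
A \emph{plan} consists of a capacity $c\ge0$ and measurable deliveries $x_i=x_i(G)\ge0$ with $\int_0^1x_i\dd i\le cG$. Its welfare is
\begin{equation}\label{eq:W}
W(c,x):=\int_0^1w_i\,\E\min\{x_i,1\}\dd i-kc.
\end{equation}
This is the per-period social welfare of~\cite{dql}, measured from the outcome with no panels. Define
\[
H(g):=\E\min\{G,g\},\qquad P(w):=|\{i:w_i>w\}|.
\]
The function $H$ is concave and nondecreasing. It has slope $\Prob(G>0)$ at zero and equals $\E G$ for $g\ge\overline g$.

\begin{lemma}[Optimal welfare]\label{lem:opt}
The largest welfare at capacity $c>0$ is $V(c)-kc$, where
\begin{equation}\label{eq:V}
V(c):=\int_0^\infty c\,H\bigl(P(w)/c\bigr)\dd w .
\end{equation}
\end{lemma}

Let $\Wo$ be the largest welfare of any plan and $\co$ an optimal capacity. Under the assumptions of~\cite{dql}, the product-differentiated real-time market attains this benchmark. We consider only economies with $\Wo>0$.

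\section{Modeling Framework for Ex-Ante Markets}\label{sec:markets}
\subsection{Menus of Products}
\begin{definition}[Menu]
A menu with $K$ products is a vector $a=(a_1,\dots,a_K)$ of nonnegative functions of $G$, none almost surely zero, with $\sum_ja_j=G$. It is \emph{monotone} if every $a_j$ is nondecreasing.
\end{definition}

The owner of one unit of capacity can sell one unit of each product before $G$ is realized. A buyer with portfolio $y_i\in\R_+^K$ receives the energy $y_i\cdot a$. For $K=1$ the only menu is $a_1=G$, which gives the contract-based market of~\cite{dql}.

The \emph{tranche menu} with breakpoints $0=g_0<\dots<g_K=\overline g$ is the monotone menu
\[
a_j=\min\{G,g_j\}-\min\{G,g_{j-1}\}.
\]
Its first product delivers the first $g_1$ units of output, its second product delivers the next $g_2-g_1$, and so on.

\subsection{Competitive and Investment Equilibria}
\begin{definition}[Equilibrium]\label{def:eq}
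A capacity $c$, prices $\bpi\in\R_+^K$, and portfolios $y$ form an equilibrium of the menu $a$ if the following conditions hold.
\begin{itemize}
\item \emph{Buyer optimality}: for almost every $i$, the portfolio $y_i$ maximizes $w_i\E\min\{y\cdot a,1\}-\bpi\cdot y$ over $y\in\R_+^K$.
\item \emph{Market clearing}: $\int y_{ij}\dd i\le c$ for each $j$, with equality if $\pi_j>0$.
\item \emph{Free entry}: $\sum_j\pi_j\le k$, with equality if $c>0$.
\end{itemize}
\end{definition}

The first two conditions describe the short-term market. The third is the Nash condition of the investment game.

\begin{lemma}[Equilibrium welfare]\label{lem:eq}
Every menu has an equilibrium. All its equilibria have welfare
\begin{equation}\label{eq:Wa}
W_a:=\max\Bigl\{W(c,y\cdot a):y\ge0,\ \textstyle\int y_i\dd i\le c\mathbf 1\Bigr\}.
\end{equation}
\end{lemma}

For a given output distribution, the \emph{efficiency} of a menu is
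\[
\Eff(a):=\inf\,W_a/\Wo ,
\]
where the infimum is over all economies, whether or not they satisfy~\eqref{eq:parity}.

\begin{remark}[Mechanisms beyond competitive menus]\label{rem:rank}
Say that a plan has \emph{rank at most $K$} if all deliveries $x_i$ lie in one linear space of integrable functions of dimension at most $K$. Every allocation of $K$ products has this property, whatever prices, subsidies, or short sales produce it. Randomized deliveries can be replaced by their conditional means given $G$, which does not lower welfare. The notion therefore also covers $K$ priority classes with equal treatment within each class, and a panel market that clears after a forecast with $K$ possible values.
\end{remark}

\section{Efficiency of Equilibrium Investment}\label{sec:main}
\subsection{The Best Guarantee with $K$ Products}
\begin{theorem}[Capacity-factor law]\label{thm:main}
Let $K\ge1$.
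\begin{enumerate}
\item \emph{Guarantee}: For every output distribution, there is a tranche menu with at most $K$ products such that, in every economy,
\begin{equation}\label{eq:law}
W_a\ge\phi^{1/K}\,\Wo .
\end{equation}
If $\phi=1$, one product suffices. Otherwise, the interior breakpoints are given by
\begin{equation}\label{eq:breaks}
H(g_j)/g_j=\Prob(G>0)\,\phi^{j/K}.
\end{equation}
\item \emph{Tightness against all mechanisms}: For all $\phi_0\in(0,1)$ and $\eta>0$, there are an output distribution with $\phi\ge\phi_0$ and an economy in which every plan of rank at most $K$ has welfare at most $(\phi_0^{1/K}+\eta)\Wo$.
\item \emph{Tightness for fixed menus under~\eqref{eq:parity}}: For all $\phi_0\in(0,1)$ and $\eta>0$, there is an output distribution with $\phi\ge\phi_0$ such that every menu with at most $K$ products has $W_a\le(\phi_0^{1/K}+\eta)\Wo$ in some economy satisfying~\eqref{eq:parity}.
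\end{enumerate}
The instances in parts 2 and 3 can be taken regular and with $\overline v\le\eta\pu$.
\end{theorem}

In particular, with $a$ ranging over menus of at most $K$ products,
\[
\inf_{G:\ \phi\ge\phi_0}\ \sup_a\ \Eff(a)=\phi_0^{1/K}.
\]
The designer in part 1 knows only the output distribution and leaves allocation and entry to the market. The planner in part 2 knows every buyer and dictates the whole outcome. Their worst-case guarantees are nevertheless equal. The economy constructed for part 2 need not satisfy~\eqref{eq:parity}. Part 3 shows that this condition does not help a designer who must fix the menu in advance.

The difficulty in part 1 is that net welfare can be a tiny difference between the value of solar energy and its cost. At a fixed capacity, losing even a small share of that value can erase the whole gain. The proof therefore compares different capacities. It shows that a fraction $\alpha=\phi^{1/K}$ of the optimal capacity, sold in tranches, can deliver a fraction $\alpha$ of the optimal value. The equilibrium may build some other amount, but by Lemma~\ref{lem:eq} it does at least as well.

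\subsection{Exact Efficiency for a Given Output Distribution}
A particular distribution may allow more than $\phi^{1/K}$. For a monotone menu, let $\Delta_j$ be the essential supremum of $a_j$, and call $s_j:=\E a_j/\Delta_j$ the \emph{reliability} of product $j$. Order the products so that $s_1\ge\dots\ge s_K$. Monotonicity gives $\sum_j\Delta_j=\overline g$.

Let $H_a$ be the concave piecewise linear function that starts at the origin, has slopes $s_1,\dots,s_K$ on consecutive intervals of lengths $\Delta_1,\dots,\Delta_K$, and is constant afterward. For a tranche menu, $H_a$ interpolates $H$ at the breakpoints.

\begin{theorem}[Exact efficiency of monotone menus]\label{thm:exact}
Fix any output distribution.
\begin{enumerate}
\item For every monotone menu, $\Eff(a)$ is the largest $\alpha\in[0,1]$ such that
\begin{equation}\label{eq:sandwich}
H_a(g)\ge H(\alpha g)\quad\text{for all }g\ge0.
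\end{equation}
In particular, the contract-based market has efficiency exactly $\phi$.
\item Given $\alpha\in(0,1)$, set $g_0=0$. Let $g_j$ be the largest $g\in[g_{j-1},\overline g]$ for which the chord of $H$ over $[g_{j-1},g]$ lies weakly above $H(\alpha\,\cdot)$. A monotone menu with at most $K$ products and efficiency at least $\alpha$ exists if and only if $g_K=\overline g$. In that case, the tranche menu with these breakpoints, omitting repetitions, is one.
\end{enumerate}
\end{theorem}

Thus the worst case over all premium distributions and costs, including the response of investment, reduces to fitting a polygon between two known curves. Bisection on $\alpha$ finds the best monotone menu to any desired accuracy.

\subsection{Equilibrium Capacity under Panel Rental}
Let $\ccb$ be the equilibrium capacity of the contract-based market. The small-premium comparison of $\ccb$ with $\co$ in~\cite{dql} requires a nearly flat density. Without that condition, the possible range is as follows.

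\begin{theorem}[Range of the capacity distortion]\label{thm:cap}
In every regular instance that satisfies~\eqref{eq:parity} and $\overline v\le3\pu$,
\[
\ccb\le3\,\co .
\]
For every $\eta\in(0,3]$, the ratio $\ccb/\co$ has supremum $3$ and infimum $0$ over such instances with $\overline v\le\eta\pu$.
\end{theorem}

Small premiums alone therefore do not determine the direction of the distortion, nor do they make it small. The welfare guarantee~\eqref{eq:law} holds in either direction.

\subsection{Trade-offs Between Efficiency and Implementation}
A tranche market needs the same measurement as panel rental, namely realized output. It uses no real-time bids or prices, and its added complexity is the number of products. By Theorem~\ref{thm:main}, guaranteeing a fraction $1-\varepsilon$ of the optimal welfare for all distributions with $\phi\ge\phi_0$ takes exactly
\[
\bigl\lceil\ln\phi_0/\ln(1-\varepsilon)\bigr\rceil
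\]
products, for $\varepsilon,\phi_0\in(0,1)$.

\begin{remark}[Scope of the worst case]
In the economies used to prove tightness in Theorems~\ref{thm:main} and~\ref{thm:exact}, investment is close to break-even. A given economy may do much better than these bounds. Part 2 of Theorem~\ref{thm:ext} gives a stronger guarantee when solar energy optimally serves a large share of daylight load.
\end{remark}

\section{Extensions}\label{sec:ext}
\subsection{Heterogeneous Operation Periods and Investors}
Let $t$ be drawn uniformly from a finite set of periods, with bounded output $G=G_t$, common load $L=L_t>0$, and utility price $\pu=\pi_{\mathrm u_t}>0$. Products and deliveries may depend on $(t,G)$, and each product is traded once for all periods. Buyer $i$ values a delivery at $\E[(\pu+v_i)\min\{x_i,L\}]$.

We also replace $kc$ by a convex, strictly increasing cost $C:\R_+\to\R_+$ with $C(0)=0$. This represents investors with different unit costs who enter in order of cost. Free entry now means that $c$ maximizes $c\sum_j\pi_j-C(c)$ at the given prices.

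Let $Z:=G/L$ have essential supremum $\overline z>0$. With weights $\Lambda_1:=L$ and $\Lambda_2:=\pu L$, define
\[
\phi_m:=\frac{\E[\Lambda_mZ]}{\overline z\,\E[\Lambda_m\ind\{G>0\}]},\qquad
\sigma:=\frac{\E\min\{\co G,L\}}{\E[L\,\ind\{G>0\}]}.
\]
Here $\sigma$ is the share of daylight load served by solar energy at the optimum.

\begin{theorem}[Heterogeneous periods and investors]\label{thm:ext}
For every $K\ge1$, there are menus with at most $K$ products for which an equilibrium exists and every equilibrium satisfies the following bounds.
\begin{enumerate}
\item A menu that depends only on the distribution of $(G,L,\pu)$ gives welfare at least $(\phi_1\phi_2)^{1/K}\Wo$. If $\pu$ is constant, such a menu gives at least $\phi_1^{1/K}\Wo$.
\item A menu that may also depend on the number $\co$ gives welfare at least $\max\{\phi_1,\sigma\}^{1/K}\Wo$.
\end{enumerate}
\end{theorem}

For $K=1$ there is nothing to design. Hence the contract-based market itself achieves a fraction $\max\{\phi_1,\sigma\}$ of the optimal welfare in this setting.

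\subsection{Risk-Sensitive Investors}
In any menu market, a unit of capacity earns the deterministic amount $\sum_j\pi_j$. The shortfall penalty of~\cite{dql}, based on conditional value-at-risk, vanishes when this amount covers the investor's cost. Otherwise it only lowers a payoff that is already negative. As~\cite{dql} observes for $K=1$, entry decisions are unchanged. Our welfare guarantees therefore hold for every degree of investor risk aversion in that model. Buyers bear the quantity risk and are still assumed to be risk neutral.

\section{Numerical Illustration}\label{sec:num}
The design problem of Theorem~\ref{thm:exact} has a closed-form solution when the output density is flat.

\begin{proposition}[Uniform output]\label{prop:unif}
Let $G$ be uniform on $[0,1]$ and $\gamma=\pi/(2K+1)$. The largest efficiency of a monotone menu with at most $K$ products is $\cos\gamma$. It is attained by the tranches with
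\begin{equation}\label{eq:sin}
g_j=\sin^2(j\gamma)/\cos^2(\gamma/2).
\end{equation}
\end{proposition}

Table~\ref{tab} evaluates these formulas. One split, at about $38\%$ of peak output, raises the guarantee from $50\%$ to about $81\%$.

\begin{table}[h]
\centering
\caption{Welfare guarantees for uniform output ($\phi=1/2$)}\label{tab}
\begin{tabular}{cccl}
\toprule
$K$&$\phi^{1/K}$&Best monotone menu&Interior breakpoints\\
\midrule
1&0.500&0.500&none\\
2&0.707&0.809&0.382\\
3&0.794&0.901&0.198, 0.643\\
4&0.841&0.940&0.121, 0.426, 0.773\\
\bottomrule
\end{tabular}
\end{table}

\section{Concluding Remarks}
For risk-neutral buyers with a common load, $K$ ex-ante products can guarantee a fraction $\phi^{1/K}$ of the optimal long-term welfare, and in the worst case no more. Tranches computed from the output distribution attain this fraction through competitive trade and free entry, while leaving investors with no revenue risk.

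We have not determined the best non-monotone menu for a given output distribution, or the best guarantee for a fully informed planner under~\eqref{eq:parity}. Buyers with different load shapes, storage, or risk aversion also remain to be studied.

\appendices
\section{Proofs for Sections~\ref{sec:model} and~\ref{sec:markets}}
\begin{IEEEproof}[Proof of Lemma~\ref{lem:opt}]
For a plan, let $S(p):=\int_0^p\E\min\{x_i,1\}\dd i$ for $p\in[0,1]$. Since $w_i$ is nonincreasing, Fubini's theorem gives
\begin{equation}\label{eq:layer}
W(c,x)=\int_0^\infty S(P(w))\dd w-kc.
\end{equation}
Feasibility implies $S(p)\le\E\min\{cG,p\}=cH(p/c)$. The deliveries $x_i=\ind\{i\le cG\}$ attain equality for all $p$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:eq}]
Write $u(y):=\E\min\{y\cdot a,1\}$. This function is bounded, continuous, and concave. At an equilibrium, $\bpi\cdot\int y_i\dd i=kc$. Every $(c',y')$ feasible in~\eqref{eq:Wa} has $\bpi\cdot\int y'_i\dd i\le kc'$. By buyer optimality,
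\begin{align*}
W(c',y'\cdot a)&\le\int[w_iu(y_i')-\bpi\cdot y'_i]\dd i\\
&\le\int[w_iu(y_i)-\bpi\cdot y_i]\dd i=W(c,y\cdot a).
\end{align*}
Thus every equilibrium solves~\eqref{eq:Wa}.

For existence, take a maximizing sequence in~\eqref{eq:Wa}. Its capacities are bounded, so its portfolios are bounded in $L^1$. Koml\'os' theorem~\cite{komlos} states that an $L^1$-bounded sequence has a subsequence whose arithmetic means converge almost everywhere. Apply it along a subsequence on which the capacities converge. The limit $(c,y)$ is feasible by Fatou's lemma. It is optimal by concavity and bounded convergence.

Since $\Wo>0$, a positive mass of buyers has $w_i\E G>k$. Giving each of them the portfolio $\mathbf 1/\overline g$, and building just enough capacity, yields positive welfare. Hence $c>0$.

For $z\in\R_+^K$, let $\Phi(z)$ be the supremum of $\int w_iu(y_i')\dd i$ subject to $y'\ge0$ and $\int y_i'\dd i\le z$. This function is finite, concave, and nondecreasing. The capacity $c$ maximizes $\Phi(c\mathbf 1)-kc$, and $c\mathbf 1$ is an interior point. The chain rule for subdifferentials~\cite[Thm.~23.9]{rock} gives a supergradient $\bpi\ge0$ of $\Phi$ at $c\mathbf 1$ with $\sum_j\pi_j=k$. For every integrable $y'\ge0$,
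\begin{align*}
\int[w_iu(y'_i)-\bpi\cdot y'_i]\dd i&\le\Phi(c\mathbf 1)-kc\\
&\le\int[w_iu(y_i)-\bpi\cdot y_i]\dd i .
\end{align*}
Taking $y'=y$ forces equality in the second step, which is market clearing. Next, replace $y_i$ by a fixed rational portfolio wherever that portfolio is strictly better. The display shows that this happens only on a null set. Countability and continuity give buyer optimality.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:main}}
\subsection{The Guarantee}
\begin{lemma}[Scaling down capacity]\label{lem:scale}
If a monotone menu satisfies~\eqref{eq:sandwich} for some $\alpha\in(0,1]$, then $W_a\ge\alpha\Wo$ in every economy.
\end{lemma}
\begin{IEEEproof}
Put $c=\co$ and $c'=\alpha c$. Starting at zero, mark consecutive intervals $I_1,\dots,I_K$ of lengths $c'\Delta_1,\dots,c'\Delta_K$. Give each buyer in $I_j\cap[0,1]$ exactly $1/\Delta_j$ units of product $j$, and give the remaining buyers nothing. Call this the \emph{block plan}.

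The block plan uses at most $c'$ units of each product. A buyer in $I_j$ receives at most one unit of energy almost surely, and $s_j$ on average. Hence, for all $p\in[0,1]$,
\[
S(p)=c'H_a(p/c')\ge c'H(\alpha p/c')=\alpha\,cH(p/c).
\]
By~\eqref{eq:V} and~\eqref{eq:layer}, its welfare is at least $\alpha V(c)-k\alpha c=\alpha\Wo$. Now apply Lemma~\ref{lem:eq}.
\end{IEEEproof}

\begin{lemma}[Chords]\label{lem:chord}
Let $0=g_0<\dots<g_K$ and $\alpha\in(0,1]$. Let $h$ be concave and nondecreasing on $\R_+$, with $h(0)=0$ and finite slope at zero, and constant on $[g_K,\infty)$. Put $R(g)=h(g)/g$ and $R(0)=h'(0+)$. If $R(g_j)\ge\alpha R(g_{j-1})$ for all $j$, then the linear interpolant $\hat h$, extended as a constant beyond $g_K$, satisfies $\hat h(g)\ge h(\alpha g)$ for all $g\ge0$.
\end{lemma}
\begin{IEEEproof}
The claim is clear for $g\ge g_K$. Let $g\in[g_{j-1},g_j]$. If $\alpha g\le g_{j-1}$, then $h(\alpha g)\le h(g_{j-1})\le\hat h(g)$. Otherwise, since $R$ is nonincreasing,
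\[
h(\alpha g)\le\alpha gR(g_{j-1})\le gR(g_j)\le\hat h(g).
\]
The last step uses concavity of $\hat h$ and $\hat h(0)=0$.
\end{IEEEproof}

On $(0,\overline g]$, the ratio $H(g)/g$ is continuous and nonincreasing, and runs from $\Prob(G>0)$ to $\Prob(G>0)\phi$. For $\phi<1$, the breakpoints~\eqref{eq:breaks} therefore exist and are strictly increasing. Lemmas~\ref{lem:chord} and~\ref{lem:scale} with $\alpha=\phi^{1/K}$ prove part 1. For $\phi=1$, apply them with one tranche and $\alpha=1$.

\subsection{Tightness Against All Mechanisms}
We first use finitely supported distributions and smooth them afterward. Put $\theta=\phi_0^{1/K}$ and fix $\beta\in(\theta,\theta+\eta)$.

Both constructions use the following fact. Suppose a $(K+1)\times(K+1)$ matrix $M$ has entries in $[0,1]$, diagonal entries at least $d>0$, and entries at most $\varepsilon$ on one side of the diagonal. Every permutation other than the identity selects an entry on that side, so
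\begin{equation}\label{eq:det}
\det M\ge d^{K+1}-(K+1)!\,\varepsilon .
\end{equation}

\emph{The instance.} Let $N>1/\phi_0$ and $\tau\in(0,1)$. For $j=0,\dots,K$, let $G$ equal $t_j:=\theta^{K-j}$ with probability $f_j$ proportional to $\tau^j$. Then $\overline g=1$ and $\phi=\E G>t_0=\phi_0$. Set $\nu_j=N/f_j$ and
\[
w_i=\sum_{j=0}^K\nu_j\ind\{i\le t_j\},\qquad k=\E G\sum_{j=0}^K\nu_j-1>0 .
\]
This is an economy with $\pu=\nu_K$ and $\overline v/\pu\le\tau/(1-\tau)$.

For any plan, let
\[
\ell_j(G):=cG-\int_0^{t_j}\min\{x_i(G),1\}\dd i\ge0
\]
be the output not consumed by the buyers in $[0,t_j]$. Then
\begin{equation}\label{eq:leak}
W=c-\sum_j\nu_j\E\ell_j .
\end{equation}
The plan $c=1$, $x_i=\ind\{i\le G\}$ has $\ell_j=(G-t_j)_+$. For it, $\E\ell_j\le f_j\tau/(1-\tau)$ and $\ell_K=0$. Therefore
\begin{equation}\label{eq:optlow}
\Wo\ge1-KN\tau/(1-\tau).
\end{equation}

\emph{Plans of low rank.} Suppose a plan of rank at most $K$ has $W\ge\beta$. By~\eqref{eq:leak}, $c\ge\beta$ and $\ell_j(t_j)\le c/N$ for every $j$. With $t_{-1}=0$, define
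\[
M_{jl}:=\frac1c\int_{t_{l-1}}^{t_l}x_i(t_j)\dd i\in[0,1],\qquad0\le j,l\le K.
\]
The columns of $M$ lie in a space of dimension at most $K$, so $\det M=0$.

For $l>j$, feasibility gives $M_{jl}\le\ell_j(t_j)/c\le1/N$. The buyers in $[0,t_{j-1}]$ consume at most $t_{j-1}\le\theta t_j$, so
\[
M_{jj}\ge\frac{ct_j-\ell_j(t_j)-\theta t_j}{c}\ge\phi_0\Bigl(1-\frac\theta\beta\Bigr)-\frac1N .
\]
For $N$ large, depending only on $K$, $\phi_0$, and $\beta$, this contradicts~\eqref{eq:det}. Fix such an $N$. Every plan of rank at most $K$ then has $W<\beta$. Taking $\tau$ small in~\eqref{eq:optlow} gives $\beta<(\theta+\eta)\Wo$ and $\overline v\le\eta\pu$. This proves part 2.

\subsection{Tightness for Fixed Menus}
\emph{The instances.} For $\delta\in(0,1)$, let $G$ take the values $t_j:=\delta^{K-j}$, $j=0,\dots,K$, with $\Prob(G\ge t_j)=\theta^j$. Again $\overline g=1$ and $\phi>\phi_0$. Let $f$ be the smallest probability of these values, and take $N\ge\max\{3/(ft_0),1/\eta\}$.

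For each $j$, define the economy $e_j$ by
\[
\pu=N,\qquad v_i=\ind\{i\le t_j\},\qquad k=N\E G-\delta t_0>0.
\]
It satisfies~\eqref{eq:parity}. Writing $\ell:=cG-\int_0^1\min\{x_i,1\}\dd i\ge0$ for unused output, we have
\begin{equation}\label{eq:waste}
W=\delta t_0c-N\E\ell+\E\int_0^{t_j}\min\{x_i,1\}\dd i .
\end{equation}
The plan $c=1$, $x_i=\ind\{i\le G\}$ shows that $\Wo\ge H(t_j)\ge\theta^jt_j$ in $e_j$.

\emph{No menu serves all of them.} Let $A$ be a space of functions of $G$ with $\dim A\le K$. Suppose that each $e_j$ has a plan with deliveries in $A$ and $W\ge\beta\theta^jt_j$.

For this plan,~\eqref{eq:waste} gives $N\E\ell\le1+c$. Since $\ell(1)\ge c-1$ and $Nf\ge3$, we obtain $3(c-1)\le1+c$, so $c\le2$. It follows that $N\E\ell\le3$, and hence $\ell\le t_0$ in every state.

Define $b_j:=t_j^{-1}\int_0^{t_j}x_i\dd i\in A$. Since $\int(x_i-1)_+\dd i\le\ell$, we have $0\le b_j\le2$. For $l<j$, feasibility gives $b_j(t_l)\le ct_l/t_j\le2\delta$. Dividing~\eqref{eq:waste} by $t_j$ and using $\Prob(G>t_j)\le\theta^{j+1}$ yields
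\[
\beta\theta^j\le2\delta+\E\min\{b_j,1\}\le4\delta+b_j(t_j)+\theta^{j+1}.
\]
Thus $b_j(t_j)\ge(\beta-\theta)\phi_0-4\delta$.

For $\delta$ small, depending only on $K$, $\phi_0$, and $\beta$, inequality~\eqref{eq:det} shows that the matrix $(b_j(t_l)/2)_{j,l}$ is nonsingular. This contradicts $\dim A\le K$. So for some $j$, every plan with deliveries in $A$ has $W<\beta\Wo$ in $e_j$. Taking $A$ to be the span of the menu proves part 3.

\subsection{Smoothing}\label{app:smooth}
Each construction uses one output distribution and a finite list of economies that does not depend on the menu. Fix them, and let $\zeta\in(0,1)$. Let $B$ be independent of $G$ with the $\mathrm{Beta}(3/\zeta,3)$ distribution, and put $\widetilde G=(1+\zeta)BG$.

Then $\widetilde G$ has a continuously differentiable density that is positive on $(0,(1+\zeta)\overline g)$. Moreover, $\E[\widetilde G\mid G]=G$ and $\E|\widetilde G-G|\le2\zeta\overline g$. The capacity factor becomes $\phi/(1+\zeta)$, and~\eqref{eq:parity} is unaffected.

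Conditional expectation given $G$ is linear, and it maps a plan for $\widetilde G$ to a plan for $G$ with the same capacity. It does not increase the dimension of the space of deliveries. By Jensen's inequality, it does not lower welfare. Both upper bounds on welfare therefore remain valid for $\widetilde G$. The value $V(c)$ at the original optimal capacity changes by $O(\zeta)$, so $\Wo$ falls by at most $O(\zeta)$.

Finally, replace each premium distribution by one with a smooth positive density on $[0,\overline v]$ whose ordered premiums satisfy $\int|\tilde v_i-v_i|\dd i\le\zeta$. This changes the welfare of every plan by at most $\zeta$. Since $\beta<\theta+\eta$ and $\phi>\phi_0$, parts 2 and 3 persist for small $\zeta$.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:exact}}
\begin{IEEEproof}[Part 1]
Let $\alpha^*$ be the largest $\alpha\in[0,1]$ satisfying~\eqref{eq:sandwich}. Lemma~\ref{lem:scale} gives $\Eff(a)\ge\alpha^*$. For the converse, we may assume $\alpha^*<1$. Fix $\beta\in(\alpha^*,1)$.

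There is a $g$ with $H_a(g)<H(\beta g)$, and necessarily $0<g<\overline g$. Let $s>0$ be the right slope of $H_a$ at $g$, and set
\[
\kappa:=H_a(g)-sg=\sum_j\Delta_j(s_j-s)_+,\qquad p:=\beta g/\overline g .
\]
For $\epsilon>0$, consider the economy
\[
\pu=1,\qquad v_i=\epsilon\ind\{i\le p\},\qquad k=\E G+\epsilon\kappa .
\]
Evaluating~\eqref{eq:V} at $c=1/\overline g$ gives
\begin{equation}\label{eq:exactopt}
\Wo\ge\epsilon\,\frac{H(\beta g)-\kappa}{\overline g}>\frac{\epsilon sp}{\beta}.
\end{equation}

To bound $W_a$, use the trial prices $\pi_j=\E a_j+\epsilon\Delta_j(s_j-s)_+$. They are nonnegative and sum to $k$. Hence $W_a$ is at most the integral of the buyers' best payoffs at these prices. For a portfolio $y$, put $x=y\cdot a$ and $m=\sum_jy_j\Delta_j$. Then
\[
\bpi\cdot y\ge\E x\quad\text{and}\quad\bpi\cdot y\ge(1+\epsilon)\E x-\epsilon sm .
\]
A buyer without a premium therefore gains at most zero. A buyer with a premium gains at most $\epsilon sm-\E(x-1)_+$.

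Fix $\lambda\in(0,1)$. The events $\{a_j>\lambda\Delta_j\}$ have positive probability and are nested, because the menu is monotone. Their intersection thus has probability $b>0$, and $x\ge\lambda m$ on it. Choose $\epsilon\le b\lambda/s$. Then, for every $m\ge0$,
\[
\epsilon sm-\E(x-1)_+\le\epsilon sm-b(\lambda m-1)_+\le\epsilon s/\lambda .
\]
So $W_a\le\epsilon sp/\lambda$, and~\eqref{eq:exactopt} gives $\Eff(a)\le\beta/\lambda$. Let $\lambda\uparrow1$ and $\beta\downarrow\alpha^*$.

For $K=1$, we have $H_a(g)=g\,\Prob(G>0)\phi$ on $[0,\overline g]$. Also $H(\alpha g)/g\le\alpha\Prob(G>0)$, with equality in the limit $g\downarrow0$. Hence $\alpha^*=\phi$.
\end{IEEEproof}

\begin{IEEEproof}[Part 2]
Call an interval \emph{admissible} if the chord of $H$ over it lies weakly above $H(\alpha\,\cdot)$. By concavity, subintervals of an admissible interval are admissible. If $g_K=\overline g$, the resulting tranches satisfy~\eqref{eq:sandwich}.

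Conversely, let a monotone menu with at most $K$ products have efficiency at least $\alpha$. Put $g'_j=\sum_{l\le j}\Delta_l$. Since $\sum_{l\le j}a_l\le\min\{G,g'_j\}$ almost surely, we have $H_a(g'_j)\le H(g'_j)$. By part 1, each $[g'_{j-1},g'_j]$ is therefore admissible.

We claim that $g_j\ge g'_j$ for all $j$. Assume this for $j-1$. Then either $g'_j\le g_{j-1}$, or $[g_{j-1},g'_j]$ is an admissible subinterval. In both cases $g_j\ge g'_j$. It follows that $g_K=\overline g$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:cap}}
Let $\mu(d):=\E[G\ind\{dG\le1\}]$ and $\mu(\infty):=0$. Under the hypotheses, $\mu$ is positive and continuous on $\R_+$, equals $\E G$ up to $1/\overline g$, and then decreases strictly to zero. As in~\cite{dql}, the rental price is $k$, and buyer $i$ rents the unique $d_i$ with $w_i\mu(d_i)=k$. Thus $\ccb=\int d_i\dd i$. Differentiating~\eqref{eq:V} shows that $c=\co$ satisfies
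\begin{equation}\label{eq:foc}
V'(c)=\int_0^\infty\mu\bigl(c/P(w)\bigr)\dd w=k .
\end{equation}

\begin{IEEEproof}[Upper bound]
Define $T(w):=k/\mu(c/P(w))$, with $T(\infty)=\infty$. This function is nondecreasing and is finite exactly where $P>0$. By~\eqref{eq:foc}, $\int_0^\infty\mathrm dw/T(w)=1$.

Set $u_0=0$ and $u_{j+1}=T(u_j)$, which is a nondecreasing sequence. Since $T=u_1$ on $[0,\pu)$, we have $u_1\ge\pu$. If $P(u_j)>0$, a buyer with $u_j<w_i\le u_{j+1}$ has $w_i\mu(c/P(u_j))\le k$, and hence $d_i\le c/P(u_j)$. These buyers have mass at most $P(u_j)$, so together they rent at most $c$. It therefore suffices to prove $P(u_3)=0$.

Suppose $P(u_3)>0$. Then $u_3<\pu+\overline v\le4\pu$. We have $T\le u_2$ on $[\pu,u_1]$ and $T\le u_3$ on $[u_1,u_2]$. Since $P$ is right-continuous, $T$ is also finite on an interval beyond $u_2$. Therefore
\[
1>\frac{\pu}{u_1}+\frac{u_1-\pu}{u_2}+\frac{u_2-u_1}{u_3}.
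\]
With $r_1=\pu/u_1$, $r_2=u_1/u_2$, and $r_3=u_2/u_3$, all in $(0,1]$, this reads
\[
(1-r_2)(1-r_1-r_3)>0.
\]
So $r_1+r_3<1$, and $\pu/u_3=r_1r_2r_3<1/4$. This is a contradiction.
\end{IEEEproof}

\begin{IEEEproof}[Sharpness]
Let $\psi$ be a nonzero, nonincreasing, left-continuous step function on $(0,\infty)$ with finitely many steps, which eventually vanishes. For each jump point $d$, give $G$ an atom at $1/d$ with mass proportional to $d$ times the jump. Then $\mu=k\psi$ for a suitable $k>0$. Take $\pu=1$, $r\in(0,1)$, and $\delta\in(0,1/2)$. In both examples below $\psi(0+)>1$, which is~\eqref{eq:parity}.

For the supremum, let the valuations be $1$, $1/r$, and $1/r^2$, with masses $1-\delta$, $\delta-\delta^2$, and $\delta^2$. Choose $1<\lambda<1/(2r-r^2)$. Let $\psi$ equal $\lambda$, $\lambda r$, and $\lambda r^2$ on $(0,1]$, $(1,1/\delta]$, and $(1/\delta,1/\delta^2]$, and zero afterward. Since $\lambda r<1<\lambda$, the three types rent $1$, $1/\delta$, and $1/\delta^2$. Thus $\ccb=3-2\delta$. On the other hand, $V'(1+\delta)/k=\lambda(2r-r^2)<1$, so $\co\le1+\delta$.

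For the infimum, let the valuations be $1$ and $1/r$, with masses $1-\delta$ and $\delta$. Choose $1/(2-r)<\lambda<1$. Let $\psi$ equal $2$, $\lambda$, and $\lambda r$ on $(0,\delta]$, $(\delta,1]$, and $(1,1/\delta]$, and zero afterward. Since $r<\lambda<1$, the two types rent $\delta$ and $1$. Thus $\ccb\le2\delta$. But $V'(1/2)/k=\lambda(2-r)>1$, so $\co\ge1/2$.

Now smooth each example as in Appendix~\ref{app:smooth}. As $\zeta\to0$, the functions $\mu$ and $P$ converge away from their jumps, and the valuations converge in measure. Each buyer's marginal value crosses $k$ strictly. Hence the demands converge in measure and are uniformly bounded for small $\zeta$, so $\ccb$ converges. The two values of $V'$ above involve no jump point of $\mu$, so their strict inequalities persist. Taking $r$ close to one and $\delta$ close to zero completes the proof.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:ext}}
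Put $h_m(z):=\E[\Lambda_m\min\{Z,z\}]$ and $Q(v):=|\{i:v_i>v\}|$. The argument of Lemma~\ref{lem:opt}, with $x_i=L\ind\{i\le cZ\}$, gives $\Wo=V(c)-C(c)$ at $c=\co$, where
\begin{equation}\label{eq:Vext}
V(c)=c\,h_2(1/c)+\int_0^\infty c\,h_1\bigl(Q(v)/c\bigr)\dd v .
\end{equation}
Let $\rho_m(z):=h_m(z)/(z\,h_m'(0+))$ and $\rho_m(0):=1$. This function is continuous and nonincreasing, and $\rho_m(\overline z)=\phi_m$.

For breakpoints $0=z_0<\dots<z_K$, use the products
\[
a_j=L\bigl(\min\{Z,z_j\}-\min\{Z,z_{j-1}\}\bigr).
\]
Form the block plan of Lemma~\ref{lem:scale} with $\Delta_j=z_j-z_{j-1}$ and $c'=\alpha c$. No buyer receives more than $L$. If $\hat h_m$ interpolates $h_m$ at the breakpoints and is constant beyond $z_K$, then
\begin{equation}\label{eq:blockext}
\int_0^p\E[\Lambda_mx_i/L]\dd i=c'\hat h_m(p/c'),\qquad p\in[0,1].
\end{equation}
In each part we show that this plan has value at least $\alpha V(c)$. Whenever $\alpha=1$, a single product is used.

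\emph{Part 1.} Let $\alpha=(\phi_1\phi_2)^{1/K}$. Choose $z_K=\overline z$ and breakpoints with $\rho_1(z_j)\rho_2(z_j)=\alpha^j$. Both factors are nonincreasing, so $\rho_m(z_j)\ge\alpha\rho_m(z_{j-1})$ for $m=1,2$. By Lemma~\ref{lem:chord}, the right side of~\eqref{eq:blockext} is at least $\alpha c\,h_m(p/c)$. Each term of~\eqref{eq:Vext} is therefore achieved up to the factor $\alpha$. If $\pu$ is constant, then $\rho_1=\rho_2$, and we instead take $\alpha=\phi_1^{1/K}$ and $\rho_1(z_j)=\alpha^j$.

\emph{Part 2.} Take $z_K=\min\{\overline z,1/c\}$. Since $\rho_1(1/c)=\sigma$, we have $\rho_1(z_K)=\max\{\phi_1,\sigma\}$. Let $\alpha$ be the $K$th root of this number, and choose $\rho_1(z_j)=\alpha^j$.

Apply Lemma~\ref{lem:chord} to $z\mapsto h_1(\min\{z,z_K\})$, which agrees with $h_1$ on $[0,1/c]$. This shows that the block plan achieves a fraction $\alpha$ of the second term of~\eqref{eq:Vext}. The blocks have total length $\alpha cz_K\le1$, so all of them lie in $[0,1]$. The load served is therefore $c'L\min\{Z,z_K\}=\alpha\min\{cG,L\}$ almost surely. This gives a fraction $\alpha$ of the first term. Finally, add the remaining output $L(Z-z_K)_+$ to the last product. The products now sum to $G$, and no buyer is worse off.

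\emph{Equilibria.} Convexity gives $C(\alpha c)\le\alpha C(c)$. In both parts, the block plan thus has welfare at least $\alpha\Wo>0$.

At an equilibrium, welfare is the sum of the buyers' payoffs and the investors' profit, each of which is maximal at the given prices. For any other feasible capacity and portfolios, welfare is at most the corresponding sum. Every equilibrium therefore does at least as well as the block plan.

Existence follows as in Lemma~\ref{lem:eq}. Buyer values remain bounded, continuous, and concave. Maximizing capacities are bounded because $C$ tends to infinity, and the optimal one is positive because the block plan has positive welfare. The supergradient $\bpi$ is now chosen with $\sum_j\pi_j$ in the subdifferential of $C$ at that capacity, which is the entry condition.\hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop:unif}}
Here $H(g)=g-g^2/2$ on $[0,1]$. The chord over $[l,r]$ exceeds $H(\alpha g)$ by
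\begin{equation}\label{eq:quad}
\tfrac12\bigl(\alpha g-\sqrt{lr}\bigr)^2+\Bigl(1-\alpha+\alpha\sqrt{lr}-\tfrac{l+r}2\Bigr)g .
\end{equation}
Let $0<\gamma\le\pi/(2K+1)$ and $\alpha=\cos\gamma$. Define $g_0,\dots,g_K$ by~\eqref{eq:sin}. These points increase and lie in $[0,1]$. For $l=g_{j-1}$ and $r=g_j$, the identity
\[
\sin^2x+\sin^2(x+\gamma)-2\cos\gamma\sin x\sin(x+\gamma)=\sin^2\gamma
\]
shows that the second term of~\eqref{eq:quad} vanishes. So $[l,r]$ is admissible.

No longer interval starting at $l$ is admissible. For $j=1$, increasing $r$ makes~\eqref{eq:quad} negative near zero. For $j\ge2$, the chord touches $H(\alpha\,\cdot)$ at $\sqrt{lr}/\alpha$. This point lies in $(l,r]$ because $\sin((j-1)\gamma)\le\cos\gamma\sin(j\gamma)$. By strict concavity, a longer chord is strictly lower there.

Thus~\eqref{eq:sin} gives the breakpoints of Theorem~\ref{thm:exact}. We have $g_K=1$ when $\gamma=\pi/(2K+1)$, and $g_K<1$ for every smaller $\gamma$. Part 2 of that theorem completes the proof.\hfill$\blacksquare$

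\end{document}
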